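# The Cost of Relabelling Causal Chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the algebra of causal chains of Cabalar and Fandinno, the justifications of an atom are built from rule labels and compared by the subsequence order. We study the cost of replacing the labels of a program, with its rules unchanged, by chains over fewer labels so that no justification becomes redundant. For programs with $n$ atoms and at most $n^2$ labels, two labels always suffice, and the optimal worst-case length of the chains is $n^{\log^* n\pm O(1)}$. The lower bound holds for reachability in the complete graph, even if arbitrary causal terms are allowed as replacements. With replacements of polynomial size, at most $2^{O(n\log n/\log^* n)}$ of the $2^{\Theta(n\log n)}$ justifications of this program remain, and this is attained. For fixed $N>k\ge2$, we also show that encoding $N$ labels by chains over $k$ labels, keeping the order on all chains of length at most $m$, takes length $\Theta(m^d)$ for an integer $d$ that we characterise. Both lower bounds follow from a covering theorem for the subsequence order.

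## 1 Introduction

Renaming the rules of a logic program looks like a harmless operation. In the causal semantics of Cabalar and Fandinno [3], however, rule labels are the material from which justifications are made. Corollaries 2 and 3 of [3] say that replacing a label by another label, or by $1$, commutes with taking least and stable models. Such a replacement may identify labels and so lose justifications. Since a rule may be labelled by any causal term, one can try to avoid the loss by using *chains* of labels as names, much as a large alphabet is encoded in binary. An example shows the difficulty.

**Example 1.** An island can be reached from the harbour by a direct ferry $x$, or by taking ferry $y$ to a cape and then ferry $z$:
$$harbour\qquad x: island\leftarrow harbour\qquad y: cape\leftarrow harbour\qquad z: island\leftarrow cape$$
The value of $island$ is $x+y\cdot z$, with two non-redundant causes. □

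Let us replace $x,y,z$ by $ab,aa,bb$. These chains are pairwise incomparable and form a uniquely decodable code. Still, the new value is $ab+aabb=ab$, because $ab$ is a subsequence of $aabb$. The route through the cape has disappeared. To protect all chains of at most $m$ labels, we may use $(ab)^R$, $a^{R^2}$ and $b^{R^2}$ with $R=4m+1$. We will see that quadratic length cannot be avoided here.

Some dependence on $m$ is already forced by the work of de Jongh and Parikh [6]. Words over $k$ letters have maximal order type $\omega^{\omega^{k-1}}$, so they do not embed into the words over fewer letters. A finite program only needs chains of bounded length, though. As far as we know, the cost of this bounded problem has not been determined before.

In this paper we determine it in two regimes. Let $\log^*$ be the iterated logarithm.

- For fixed $N>k\ge2$, an encoding of $N$ labels by chains over $k$ labels that is faithful up to length $m$ has optimal length $\Theta(m^d)$. Here $d$ is the first level at which an iterated poset of down-sets has an antichain of size $N$ (Theorem 3).
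- For programs with $n$ atoms and at most $n^2$ labels, and for $2\le k\le n$, the optimal worst-case length is $n^{\log^* n-\log^* k\pm O(1)}$ (Theorem 4). In particular, no fixed set of labels admits replacements of polynomial size. For fixed $k$, we also find how many justifications of the hard program survive under shorter replacements.

The upper bounds use finite truncations of the transfinite words of Erdős and Rado [8], in the form given by Altman [1]. The main new tool is Theorem 2, which shows that these truncations describe *every* word of bounded length, up to a loss small enough to give matching lower bounds.

Section 2 recalls causal values and defines relabellings. Section 3 constructs faithful relabellings, and Section 4 proves the covering theorem and the exact exponent. Section 5 treats the reachability program, and Section 6 discusses related work and open questions.

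## 2 Causal values and relabellings

We treat chains as words, with $1$ as the empty word, and write $x\sqsubseteq y$ if $x$ is a subsequence of $y$. In the notation of [3] this is $y\le x$. A *factor* of a word is a contiguous part of it. If $xx'\sqsubseteq yy'$, then $x\sqsubseteq y$ or $x'\sqsubseteq y'$. By induction we get the following fact.

**Observation 1.** If $r\ge1$ and $x_i\not\sqsubseteq y_i$ for $1\le i\le r$, then $x_1\cdots x_r\not\sqsubseteq y_1\cdots y_r$. □

A *cause* is a set of words that is closed under subsequences and, by convention, contains the empty word. A *causal value* is a set of causes closed under taking larger causes. A chain $x$ denotes the set of causes containing $x$. The order $\le$ is inclusion, $+$ is union and $*$ is intersection. The application $U\cdot V$ consists of the causes that include $CD=\{xy\mid x\in C,\ y\in D\}$ for some $C\in U$ and $D\in V$. This is what the laws of [3] give by distributing first over sums and then over products.

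Application is associative and monotone, and it distributes over sums. Its identity $1$ is the greatest value. Hence deleting operands from $U_1\cdots U_r$ can only increase it, a property called *absorption*.

The *non-redundant causes* of a value are its minimal members. For finite families of non-empty finite sets of words, we have
$$\sum_i\prod_{x\in X_i}x\ \le\ \sum_j\prod_{y\in Y_j}y\quad\text{iff}\quad \forall i\ \exists j\ \forall y\in Y_j\ \exists x\in X_i:\ y\sqsubseteq x. \tag{1}$$
The *canonical form* of such a sum lists its non-redundant causes, each as the product of its $\sqsubseteq$-maximal words.

An interpretation $I$ satisfies a positive rule $t:p\leftarrow p_1\wedge\dots\wedge p_r$ if $(I(p_1)*\dots*I(p_r))\cdot t\le I(p)$. The least model of a positive program is the sum of the finite iterates of the direct consequences operator [3]. A *causal stable model* of a normal program is an interpretation that is the least model of its own reduct. The reduct depends only on which atoms have value $0$.

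From now on, $\Sigma$ is a set of $k\ge2$ labels, which we call *letters*. Two of them are $a$ and $b$.

**Definition 1 (Relabelling).** A *relabelling* $h$ maps each label in a finite set $Lb$ to a causal term over $\Sigma$. It is a *chain relabelling* if every $h(l)$ is a word. We put $h(l_1\cdots l_r)=h(l_1)\cdots h(l_r)$, and write $h(\Pi)$ for the program $\Pi$ with each label $l$ replaced by $h(l)$.

A value has *length at most $\ell$* if it is a sum of products of words of length at most $\ell$. A relabelling has length at most $\ell$ if all its values do. □

A term with at most $\ell$ occurrences of letters has length at most $\ell$. So lower bounds on length are also lower bounds on the size of terms.

**Definition 2 (Faithful relabelling).** A chain relabelling $h$ is *$m$-faithful* if $h(u)\sqsubseteq h(v)$ implies $u\sqsubseteq v$ for all words $u,v$ over $Lb$ of length at most $m$. The least length of an $m$-faithful relabelling of $N$ labels is denoted by $\mathrm{len}_k(N,m)$. □

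The converse implication holds for every chain relabelling. The next result shows that faithfulness is enough to preserve all justifications.

**Proposition 1.** Let $\Pi$ be a finite normal program with $n$ atoms whose rules carry a label or $1$, and let $h$ be $n$-faithful. There is a bijection $I\mapsto I'$ between the causal stable models of $\Pi$ and of $h(\Pi)$ such that, for all atoms $p,q$:

1. the canonical form of $I'(p)$ is that of $I(p)$ with $h$ applied to each chain;
2. $I(p)\le I(q)$ iff $I'(p)\le I'(q)$.

*Proof.* Suppose first that $\Pi$ is positive. Consider ordinary finite derivation trees, in which a rule may occur at several nodes. Each branch spells a word, read from the leaf to the root. By induction and distributivity, the $i$-th iterate of the direct consequences operator gives $p$ the sum, over its derivations with at most $i$ levels, of the product of their branch words.

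If an atom is repeated along a branch, replace the larger of its two subderivations by the smaller. Every new branch word is a subsequence of an old one, so the old product is absorbed by the new one. Thus $I(p)$ is the sum over the finitely many derivations without such repetitions, whose words have length at most $n$.

The same derivations give $I'(p)$, with $h$ applied to their words. Both claims now follow from (1) and faithfulness.

For a normal program, a stable model is determined by its set of non-zero atoms. A set arises in this way exactly when it is the set of atoms with a derivation in the corresponding reduct. This condition is the same for $\Pi$ and $h(\Pi)$, so the positive case applies to each reduct. □

Logarithms are binary. We put $\mathrm{tow}(0)=1$ and $\mathrm{tow}(j+1)=2^{\mathrm{tow}(j)}$, and define $\log^*x$ as the least $j$ with $\mathrm{tow}(j)\ge x$.

## 3 Patterns and faithful relabellings

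The words proposed after Example 1 can be written as $(ab)^R$, $(a^R)^R$ and $(b^R)^R$. Each is built by concatenating some words and repeating the result $R$ times. We record this structure by the nested sets $\{a,b\}$, $\{\{a\}\}$ and $\{\{b\}\}$.

**Definition 3 (Pattern).** A *pattern* is a letter or a non-empty finite set of patterns. A letter has depth $0$ and weight $1$. The depth of a set $S$ is one more than the greatest depth of its members, and its weight is $\|S\|=\sum_{s\in S}\|s\|$. The relation $\preceq$ is defined as follows:

- for a letter $a$, we have $a\preceq t$ iff $a$ occurs in $t$, at any depth;
- for sets $S,T$, we have $S\preceq T$ iff each $s\in S$ satisfies $s\preceq t$ for some $t\in T$;
- a set is never below a letter. □

**Definition 4 (Word of a pattern).** Fix a linear order on all patterns and an integer $R\ge1$. For a letter $a$, put $w_a=a$. For a set $S$, its *round* $\rho_S$ is the concatenation of the words $w_s$, $s\in S$, in the fixed order, and $w_S=\rho_S^R$. □

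A pattern $s$ of depth at most $d$ satisfies $|w_s|\le\|s\|R^d$. The next lemma says that, if $S$ is not below $t$, the number of rounds of $S$ that fit in $w_t$ is bounded independently of $R$.

**Lemma 1.** If $S$ is a set and $S\not\preceq t$, then $\rho_S^{2\|t\|}\not\sqsubseteq w_t$.

*Proof.* We use induction on $t$. If $t$ is a letter, the left-hand word is too long. Otherwise, some $s\in S$ is below no member of $t$. If $s$ is a letter, it occurs in $\rho_S$ but not in $w_t$.

If $s$ is a set, the induction hypothesis gives $\rho_s^{2\|t'\|}\not\sqsubseteq w_{t'}$ for all $t'\in t$. By Observation 1, $\rho_s^{2\|t\|R}\not\sqsubseteq w_t$. Since $\rho_s^{2\|t\|R}=w_s^{2\|t\|}\sqsubseteq\rho_S^{2\|t\|}$, the claim follows. □

**Proposition 2.** Suppose there are $N\ge2$ pairwise incomparable patterns of weight at most $K$ and depth at most $d$, where $d\ge1$. Then $\mathrm{len}_k(N,m)\le K(2Km+1)^d$.

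*Proof.* If a letter $a$ is one of these patterns, it occurs in none of the others, and we may replace it by $\{a\}$. So we can assign pairwise incomparable sets $S_l$ to the labels $l$. Put $R=2Km+1$, write $\rho_l$ for the round of $S_l$, and let $h(l)=\rho_l^R$. Lemma 1 gives
$$\rho_l^{2K}\not\sqsubseteq h(l')\qquad\text{for } l\ne l'. \tag{2}$$

We prove by induction on $|v|\le m$ that, for every word $u$ and label $l$,
$$ul\not\sqsubseteq v\quad\text{implies}\quad h(u)\,\rho_l^{2K|v|+1}\not\sqsubseteq h(v). \tag{3}$$
This suffices, because $h(u)\rho_l^{2K|v|+1}$ is a prefix of $h(ul)$. For empty $v$ the claim is clear. Let $v=v'z$, where $z$ is a label, and put $c=2K|v'|+1$.

Suppose $z\ne l$. Since $ul\not\sqsubseteq v'$, induction gives $h(u)\rho_l^c\not\sqsubseteq h(v')$. Together with (2) and Observation 1, this gives (3).

Suppose $z=l$. Then $u\not\sqsubseteq v'$, so $u=u'y$ for some label $y$. Induction gives $h(u')\rho_y^c\not\sqsubseteq h(v')$. Write
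$$h(u)\rho_l^{c+2K}=\big(h(u')\rho_y^c\big)\big(\rho_y^{R-c}\rho_l^{c+2K}\big).$$
The second factor is not a subsequence of $h(l)$. If $y\neq l$, this follows from (2) and $R-c\ge2K$. If $y=l$, the factor is longer than $h(l)$. Observation 1 again gives (3). □

Each additional level of nesting multiplies the length by roughly $m$, while it allows exponentially many more labels. This is the source of the iterated logarithm.

**Theorem 1.** There is an absolute constant $c$ such that, for all $N>k\ge2$ and $m\ge1$,
$$\mathrm{len}_k(N,m)\le(c\,m\log^2N)^{\log^*N-\log^*k+11}.$$

*Proof.* Take an antichain of $2r$ patterns and group it into $r$ pairs. The $2^r$ sets that contain exactly one member of each pair form an antichain. This step adds one to the bound on depth and multiplies the bound on weight by $r$.

We start from an antichain of size $\max(k,8)$, depth at most $8$ and weight at most $2$. If $k\ge8$, take $\Sigma$. Otherwise, put $a^{(0)}=a$ and $a^{(i+1)}=\{a^{(i)}\}$, define $b^{(i)}$ in the same way, and take the sets $\{a^{(i)},b^{(7-i)}\}$ for $0\le i\le7$. They are incomparable, since $a^{(i)}\preceq a^{(j)}$ and $b^{(i)}\preceq b^{(j)}$ each require $i\le j$, and $a^{(i)}$ is never comparable with $b^{(j)}$.

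To count the steps, put $N_0=N$, $r_i=\lceil\log N_i\rceil$ and $N_{i+1}=2r_i$, stopping when $N_i\le\max(k,8)$. One step turns an antichain of size $N_{i+1}$ into one of size at least $N_i$. For $j\ge1$,
$$N_i\le4\,\mathrm{tow}(j+1)\quad\text{implies}\quad N_{i+1}\le2\,\mathrm{tow}(j)+4\le4\,\mathrm{tow}(j).$$
Moreover, $4\,\mathrm{tow}(j)\le\max(k,8)$ for $j=\max(1,\log^*k-2)$. So there are at most $\log^*N-\log^*k+2$ steps, and the final depth is at most $\log^*N-\log^*k+10$.

The final weight is at most $2\prod_ir_i$. Here $r_{i+1}=1+\lceil\log r_i\rceil$. The numbers in the product are at least $4$, so they decrease strictly, and $r_{i+1}\le\sqrt{r_i}$ whenever $r_i\ge64$. Hence the weight is $O(r_0^2)=O(\log^2N)$. Proposition 2 completes the proof. □

## 4 Covering chains by patterns

The words $w_s$ are very regular, and one might expect irregular words to do better. To rule this out, we compare an arbitrary word with the pattern words that it contains. It is enough to consider the following patterns.

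**Definition 5 (Closed patterns and types).** Put $Q_0=\Sigma$. The set $Q_{d+1}$ consists of the letters and all non-empty down-sets of $\langle Q_d,\preceq\rangle$. We write $q_d=|Q_d|$. Given $R$, the *$d$-type* of a word $x$ is
$$\tau_d(x)=\{s\in Q_d\mid w_s\sqsubseteq x\}. \qquad\square$$

For sets $S,T\in Q_{d+1}$ and a letter $a$, we have $S\preceq T$ iff $S\subseteq T$, and $a\preceq T$ iff $a\in T$. So each $Q_d$ is a poset in which $s\preceq t$ implies $w_s\sqsubseteq w_t$. It follows that $\tau_d(x)$ is a down-set. In particular, the $d$-type of a non-empty word is itself a pattern in $Q_{d+1}$.

Define $c_0=1$ and $c_{d+1}=3c_dq_dq_{d+1}$. Neither $q_d$ nor $c_d$ depends on $R$.

**Theorem 2 (Covering).** For all $d\ge0$ and $R\ge1$, every word $x$ over $\Sigma$ with $|x|\le R^{d+1}$ can be cut into at most $c_dR$ factors $y$, each satisfying
$$y\sqsubseteq w_s\sqsubseteq x\qquad\text{for some } s\in Q_d.$$

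*Proof.* For $d=0$, cut $x$ into its letters. Assume the result for $d$, and let $|x|\le R^{d+2}$.

Call a non-empty factor $y$ of $x$ *light* if $w_{\tau_d(y)}\sqsubseteq x$, and *heavy* otherwise. Every non-empty factor of a light word is light, because its type is included in the type of that word. Reading $x$ from the left, repeatedly remove the shortest heavy prefix of what remains, until there is none. This gives
$$x=(y_1a_1)\cdots(y_ra_r)\,y_{r+1},$$
where each $a_i$ is a letter, each $y_ia_i$ is heavy, and each $y_i$ is empty or light.

Suppose that $|S|R$ of the heavy factors $y_ia_i$ have the same $d$-type $S$. The word $w_S$ is a concatenation of $|S|R$ words $w_s$ with $s\in S$. We can embed these, in order, one in each of those heavy factors. Then $w_S\sqsubseteq x$, which contradicts their being heavy. There are at most $q_{d+1}$ possible types, each of size at most $q_d$. Hence $r\le q_dq_{d+1}R$.

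Now also cut $x$ after every $R^{d+1}$ positions, which adds at most $R-1$ cuts. The word is split into the $r$ letters $a_i$ and at most $r+R$ light factors of length at most $R^{d+1}$. Each letter is a pattern in $Q_{d+1}$, so it already has the required form.

Let $y$ be one of the light factors and put $S=\tau_d(y)$. By induction, $y$ can be cut into at most $c_dR$ factors, each a subsequence of some $w_s$ with $s\in S$, and hence of $\rho_S$. Grouping them $R$ at a time cuts $y$ into at most $c_d$ subsequences of $w_S$. Here $S\in Q_{d+1}$, and $w_S\sqsubseteq x$ because $y$ is light.

The total number of factors is at most $r+c_d(r+R)\le c_{d+1}R$. □

The number of factors is linear in $R$ at every depth. This is what allows us to match the exponent of Proposition 2.

**Theorem 3.** Fix $N>k\ge2$, and let $d$ be least such that $Q_d$ has an antichain of size $N$. Then $d$ exists and
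$$\mathrm{len}_k(N,m)=\Theta(m^d)\qquad\text{as } m\to\infty.$$
Moreover, $-1\le d-(\log^*N-\log^*k)\le11$.

*Proof.* We first show that, if $Q_j$ has no antichain of size $N$ and $m\ge c_j$, then
$$\mathrm{len}_k(N,m)>\lfloor m/c_j\rfloor^{j+1}. \tag{4}$$
Put $R=\lfloor m/c_j\rfloor$, and suppose that $h$ is $m$-faithful with length at most $R^{j+1}$.

Fix a label $l$. Suppose every pattern in $\tau_j(h(l))$ also lies in $\tau_j(h(l'))$ for some $l'\ne l$. By Theorem 2, $h(l)$ can then be cut into at most $m$ factors, each a subsequence of some $h(l')$ with $l'\neq l$. So $h(l)\sqsubseteq h(v)$ for a word $v$ of length at most $m$ that avoids $l$, contradicting faithfulness.

Thus each label $l$ has a pattern $s_l$ that lies in its own type and in no other. Since types are down-sets, the patterns $s_l$ form an antichain of size $N$. This contradiction proves (4).

Comparing (4) with Theorem 1 as $m\to\infty$ shows that $d$ exists and is at most $\log^*N-\log^*k+11$. As $N>k$, we have $d\ge1$. Now (4) with $j=d-1$ and Proposition 2 give $\Theta(m^d)$.

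Finally, $k+2\le2^k$ and $q_{j+1}+2\le k+2^{q_j}+2\le2^{q_j+2}$. By induction,
$$q_j+2\le\mathrm{tow}(\log^*k+j+1). \tag{5}$$
Since $N\le q_d$, we get $d\ge\log^*N-\log^*k-1$. □

For instance, let $k=2$. The poset $Q_1$ consists of $a\prec\{a\}$ and $b\prec\{b\}$ under a common top element, so its width is $2$. Its proper down-sets form a $3\times3$ grid, and $Q_2$ has width $3$. Encoding three labels by two therefore costs $\Theta(m^2)$, as announced after Example 1. Encoding four costs $\Omega(m^3)$.

The covering theorem also applies to replacements that use sums and products.

**Corollary 1.** Let $\chi=2^{2^{q_d}}$ and $M=2^{q_d}c_dR$. The values over $\Sigma$ of length at most $R^{d+1}$ can be coloured with $\chi$ colours so that, for any such values, $U_1\cdots U_r\le U$ whenever at least $M$ of the $U_i$ have the colour of $U$.

*Proof.* Call a cause *short* if its words have length at most $R^{d+1}$. Every cause in one of our values includes a short cause in the same value. Define the type of a cause $C$ as $\{s\in Q_d\mid w_s\in C\}$. Colour each value by the set of types of its short causes.

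Let $E\in U_1\cdots U_r$. Then $E\supseteq C_1\cdots C_r$ for some short causes $C_i\in U_i$. Among the indices for which $U_i$ has the colour of $U$, at least $c_dR$ have causes $C_i$ of one common type. The value $U$ has a short cause $C$ of that type.

By Theorem 2, each $x\in C$ can be cut into at most $c_dR$ factors, each a subsequence of some $w_s\sqsubseteq x$ with $s\in Q_d$. Such a word $w_s$ belongs to $C$, and hence to every $C_i$ of the common type. Since all causes contain the empty word, $x\in C_1\cdots C_r$. Thus $C\subseteq E$, and so $E\in U$. □

## 5 Reachability and non-redundant causes

A faithful relabelling has to work for all programs of a given size. A relabelling chosen for one program might be much shorter, especially if it may use arbitrary terms or lose some justifications. To show that these freedoms do not help in the worst case, we extend Example 1 to $n$ ports with a ferry from each port to every other. Let $\Pi_n$ consist of the unlabelled fact $p_1$ and the rules
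$$l_{ij}:\ p_j\leftarrow p_i\qquad(1\le i,j\le n,\ i\ne j).$$

By a *path* we mean a simple path from $1$ to $n$ in the complete directed graph, identified with the word of its edge labels. For any relabelling $h$, the least model of $h(\Pi_n)$ gives $p_n$ the sum of $h(W)$ over all walks $W$ from $1$ to $n$. By absorption, this is the sum of $h(P)$ over all paths $P$.

No path contains all the edges of another. So, in $\Pi_n$ itself, every path gives a different non-redundant cause. Their number lies between $(n-2)!$ and $n!$.

**Definition 6 (Paths kept).** The number $\kappa(h)$ of paths *kept* by $h$ is the least size of a set $\mathcal P$ of paths such that $\sum_{P\in\mathcal P}h(P)$ is the value of $p_n$ in the least model of $h(\Pi_n)$. □

For a chain relabelling, $\kappa(h)$ is just the number of non-redundant causes of $p_n$. In the rest of this section, $2\le k\le n$ and
$$\Delta=\log^*n-\log^*k.$$

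**Proposition 3.** If $\Delta\ge6$ and $\ell\ge1$, every relabelling $h$ of length at most $\ell$ satisfies
$$\kappa(h)\le\big(\ell^{1/(\Delta-5)}\log n\big)^n.$$

*Proof.* Put $d=\Delta-6$ and $R=\lceil\ell^{1/(d+1)}\rceil$. Take $\chi$ and $M\ge2$ from Corollary 1, and give the edge $(i,j)$ the colour of $h(l_{ij})$.

Call a path $v_0,\dots,v_r$ *tight* if, for all $i<j$, fewer than $M$ of its edges between $v_i$ and $v_j$ have the colour of $(v_i,v_j)$. If $P$ is not tight, replace an offending segment by the edge $(v_i,v_j)$. The resulting path $P'$ is shorter, and $h(P)\le h(P')$ by Corollary 1. Hence the tight paths already give the value of $p_n$, and it suffices to count them.

Fix the vertex set of the path, which determines $r$. Also fix the colours $\gamma_1,\dots,\gamma_r$ of its successive edges. There are at most $(2\chi)^n$ such choices. Let $g_i$ be the number of indices $j$ with $i\le j\le r$ such that $\gamma_i$ occurs fewer than $M$ times in $\gamma_i,\dots,\gamma_j$.

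Suppose that $v_0,\dots,v_{i-1}$ extends to a tight path with these data, and fix one such extension. A candidate for the next vertex is an unused vertex $v$ of the fixed set such that $(v_{i-1},v)$ has colour $\gamma_i$. Every candidate occurs in the extension as some $v_j$ with $j\ge i$. By tightness, this $j$ is one of the indices counted by $g_i$. So there are at most $g_i$ candidates, and at most $\prod_ig_i$ tight paths have the fixed data.

For a given index $j$ and colour $\gamma$, at most $M-1$ indices $i$ with $\gamma_i=\gamma$ count $j$ in $g_i$. Indeed, $i$ must be one of the last $M-1$ occurrences of $\gamma$ up to position $j$. Therefore $\sum_ig_i\le r\chi M$. By the inequality of arithmetic and geometric means, $\prod_ig_i\le(\chi M)^r$. Writing $q=q_d$, we obtain
$$\kappa(h)\le(2\chi^2M)^n\le\big(A\,\ell^{1/(d+1)}\big)^n,\qquad A=4\chi^22^qc_d.$$

It remains to bound $A$. The numbers $q_i$ increase strictly, because $Q_{i+1}$ contains the letters and all principal down-sets of $Q_i$. Thus $d\le q$ and $c_d\le(3q^2)^d\le q^{4q}$. Since $q\ge2$,
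$$\log A\le2+2^{q+1}+q+4q\log q\le2^{q+3}.$$
By (5), $q+3\le\mathrm{tow}(\log^*k+d+2)$. Hence
$$A\le\mathrm{tow}(\log^*k+d+4)=\mathrm{tow}(\log^*n-2)<\log n. \qquad\square$$

In the other direction, a relabelling that is faithful only on short chains can still keep many long paths.

**Proposition 4.** For sufficiently large $n$ and $1\le m\le n$, there is a chain relabelling $h$ of length at most $n\cdot\mathrm{len}_k(n^2,3m)$ with $\kappa(h)\ge(m/8)^n$.

*Proof.* Divide the vertices into a sequence of blocks. The first is $\{1\}$ and the last is $\{n\}$. The inner blocks have size $m$, except that one may be smaller. Call an edge *allowed* if it stays within a block or goes to the next block.

Put $\ell_0=\mathrm{len}_k(n^2,3m)$. On allowed edges, let $h$ be a $3m$-faithful relabelling of length at most $\ell_0$. Map all other edges to $a^{n\ell_0}$.

Let $P$ be a path of allowed edges, and suppose that $h(P')\sqsubseteq h(P)$ for a path $P'$. We show that $P'=P$. By length, all edges of $P'$ are allowed. Fix an embedding of $h(P')$ into $h(P)$. The *span* of an edge $f$ of $P'$ is the shortest segment of $P$ whose code contains the image of $h(f)$. Spans occur in order, and consecutive spans share at most one edge. Call $f$ *anchored* if it belongs to its own span. By faithfulness, the span of an unanchored edge has more than $3m$ edges.

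Suppose that $P'$ has a maximal run of $r\ge1$ unanchored edges, going from vertex $u$ to vertex $v$. Their spans cover at least $3mr+1$ edges of $P$. The edges just before and after the run, when they exist, are anchored. Hence $u$ and $v$ lie on $P$ in this order, and the spans of the run lie in the part of $P$ from $u$ to $v$, extended by at most one edge at each end.

The block of $v$ is at most $r$ blocks after that of $u$, and $P$ never returns to an earlier block. So this extended part has at most $(r+1)m+1\le2mr+1$ edges, a contradiction. Every edge of $P'$ is therefore anchored and belongs to $P$, which gives $P'=P$.

Thus all paths of allowed edges give distinct non-redundant causes. The number of those that visit every vertex is the product of $|B|!$ over the inner blocks $B$. There are at most $2n/m$ inner blocks, and $s!\ge m^se^{-m}$ for all $s$. So this product is at least $m^{n-2}e^{-2n}$, which is at least $(m/8)^n$ for large $n$. □

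**Theorem 4 (Main theorem).** Let $n$ be sufficiently large, let $2\le k\le n$, and put $\Delta=\log^*n-\log^*k$.

1. Every finite normal program with $n$ atoms and at most $n^2$ labels, whose rules carry a label or $1$, has a chain relabelling over $k$ letters of length at most $n^{\Delta+13}$ that preserves causal stable models and canonical forms as in Proposition 1.
2. Every relabelling of $\Pi_n$ by arbitrary terms over $k$ letters that keeps all paths has length at least $n^{\Delta-6}$.
3. For fixed $k$ and $n^2\le\ell\le n^{\log^*n}$, the largest number of paths of $\Pi_n$ kept by a relabelling of length at most $\ell$ is
$$2^{\Theta(n\log\ell/\log^*n)}.$$
This holds both for chains and for arbitrary terms.

*Proof.* For item 1, apply Theorem 1 with $N=n^2$ and $m=n$. Since $\log^*(n^2)\le\log^*n+1$, there is an $n$-faithful relabelling of length at most $(4c\,n\log^2n)^{\Delta+12}$. As $\Delta\le\log^*n$, this is at most $n^{\Delta+13}$ for large $n$. Now use Proposition 1.

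For item 2, a relabelling of length $0$ keeps at most one path, so the claim is immediate if $\Delta<6$. Otherwise, Proposition 3 gives
$$\big(\ell^{1/(\Delta-5)}\log n\big)^n\ge(n-2)!\ge(n/3)^n.$$
Hence $\ell\ge(n/(3\log n))^{\Delta-5}\ge n^{\Delta-6}$ for large $n$.

For item 3, we have $\Delta=\log^*n-O(1)$ and $\log\log n=o(\log\ell/\log^*n)$. The upper bound therefore follows from Proposition 3. For the lower bound, take
$$m=\min\left(n,\ \left\lfloor\frac{(\ell/n)^{1/(\Delta+12)}}{12c\log^2n}\right\rfloor\right).$$
Since $\ell/n\ge\sqrt\ell$ and $\log n\ge\log\ell/\log^*n$, we have $\log m=\Omega(\log\ell/\log^*n)$. Theorem 1 gives $n\cdot\mathrm{len}_k(n^2,3m)\le\ell$, and Proposition 4 completes the proof. □

## 6 Conclusions

We have determined how far the label replacement results of [3] extend when no justification may be lost. Two labels are enough for every finite program whose rules carry a label or $1$. For $n$ atoms and at most $n^2$ labels, the worst-case cost is $n^{\log^*n\pm O(1)}$. With replacements of polynomial size over a fixed alphabet, only $(n!)^{O(1/\log^*n)}$ of the paths of the complete graph are kept. The question is particular to causal chains. Replacement by a label or $1$ is also available in the later semantics of causal graphs [4, Theorem 4], but there a fixed set of labels gives only finitely many values.

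The closest earlier work concerns transfinite words. If $R$ is replaced by $\omega$, Definition 4 gives the words used by Altman [1] in his treatment of the theorem of Erdős and Rado [8]. Chopra and Pakhomov [5] identify the order on such words with the homomorphism order on leaf-labelled trees, which is the idea behind Definition 3. Our Proposition 2 is a finite, quantitative form of the embedding in [1, Proposition 4.1]. Theorem 2 is a finite counterpart of the decomposition in [1, Theorem 3.12]. That decomposition rests on which blocks recur infinitely often and gives no bound on the number of factors. The bound $c_dR$ is what our lower bounds require.

Two further ideas have earlier relatives. The private patterns in Theorem 3 play the role of own subsets in cover-free families [7]. Comparing words through their behaviour at several scales is familiar from deletion codes [2,9], although those results concern common subsequences of two words, and ours concern embedding one word into a concatenation of many.

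Several questions remain. Our lower bounds assume that the rules stay unchanged, so they do not cover translations that add atoms or rules. The program $\Pi_n$ also depends on its cycles: if only the rules with $i<j$ are retained, the words $a^{j-i-1}b$ keep all paths. We do not know the worst-case cost of keeping all justifications when the relabelling may be chosen for a given acyclic program. Finally, we have not optimised the additive constants in Theorem 4. Its lower bound exceeds a given polynomial only for extremely large $n$, so for small sets of labels Theorem 3 is the more informative result.
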